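# The Computational Cost of Best-Effort Adaptation: Smoothness Helps up to Four Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-effort adaptation algorithms of Awasthi, Cortes and Mohri (2023) rest on two non-convex problems: computing the labeled discrepancy of two samples, and minimizing jointly over sample weights and a predictor. An efficient global solution is known for the first problem with the squared loss. We study how far this guarantee can be extended for linear predictors of bounded norm, assuming the Gap Exponential Time Hypothesis. It extends to no non-quadratic convex loss of the residual: accuracy $\epsilon$ always requires time $2^{\Omega(\epsilon^{-1/2})}$. For the standard non-quadratic losses with $s$ derivatives, the optimal time is $2^{\Theta(\epsilon^{-2/\min\{s,4\}})}$ when the norm constraint is slack. For $s\le3$, the same holds without that condition, up to a logarithm in the exponent. Our main algorithm adds a random penalty to the DC program, after which, with sufficient probability, every critical point is nearly optimal. The joint minimization takes time $2^{\Theta(1/\epsilon)}$, even for the squared loss.

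## 1 Introduction

Suppose that a learner holds a large source sample and a smaller target sample, and must decide how much to rely on the first. Awasthi, Cortes and Mohri (2023) base this decision on the *labeled discrepancy*, the largest amount by which the target loss of a hypothesis exceeds its source loss. Their algorithm SBEST estimates this quantity and then selects sample weights and a predictor together.

Both steps are difference-of-convex (DC) programs, which they approach with the DC algorithm (DCA) or with alternating minimization. They note that the discrepancy can be computed globally for the squared loss (their Appendix B.3). For other losses, including the logistic loss of their experiments, they obtain a critical point, with branch-and-bound as a fallback. What does a global guarantee cost?

We give an answer in terms of the smoothness of the loss. The table lists the exponent $\beta$ for which accuracy $\epsilon$ takes time $2^{\Theta(\epsilon^{-\beta})}$, times a polynomial in the input size. An instance is *slack* if its maximum is attained well inside the norm constraint, as can be arranged when the norm is penalized rather than constrained. Starred upper bounds carry an additional factor $\log(1/\epsilon)$ in the exponent.

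| Loss | Slack instances | All instances |
|---|---|---|
| absolute, hinge | $2$ | $2$ |
| $L_p$, $1<p<2$ | $2/p$ | $2/p$ |
| Huber | $1$ | $1$ |
| squared (known) | polynomial time | polynomial time |
| $L_p$, $2<p\le3$ | $2/p$ | $(2/p)^*$ |
| $L_p$, $3<p<4$ | $2/p$ | between $2/p$ and $(2/3)^*$ |
| logistic, exponential, $L_p$ with $p\ge4$ | $1/2$ | between $1/2$ and $(2/3)^*$ |

The closest earlier results concern non-convex learning with Lipschitz losses. Zhang, Lee, Wainwright and Jordan (2015) obtained time $2^{\tilde O(\epsilon^{-2})}$ by random initialization. Goel, Klivans, Manurangsi and Reichman (2021) proved a conditionally tight bound $2^{\Theta(\epsilon^{-2})}$ for training a ReLU. The first row of the table is therefore expected. To our knowledge, the dependence on smoothness and its saturation at four derivatives are new. Appendix A discusses other work and the origin of our tools.

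Section 3 presents the lower bounds, Section 4 the algorithms, and Section 5 the results on joint minimization. All proofs are in Appendices B to D. We first fix the setting.

## 2 Preliminaries

The input consists of $m$ source examples and $n$ target examples $(x_i,y_i)$, with $x_i\in\mathbb R^d$ and $\|x_i\|\le1$. Let $N=m+n$, and let $X$ be the matrix with rows $x_i$. The hypotheses are the maps $x\mapsto w\cdot x$ with $w$ in the Euclidean ball $B(\Lambda)$. Set $\omega_i=-1/m$ on the source and $\omega_i=1/n$ on the target. For $\lambda\in[0,1]$, define
$$f(w)=\sum_{i=1}^N\omega_i\,\ell(w\cdot x_i,y_i)-\lambda\|w\|^2,\qquad f^*=\max_{w\in B(\Lambda)}f(w).$$
For $\lambda=0$, $f^*$ is the empirical labeled discrepancy. For $\lambda>0$, the target loss of $w$ exceeds its source loss by at most $f^*+\lambda\|w\|^2$, a form suited to objectives that already penalize the norm.

The *discrepancy problem* is to return, with probability at least $2/3$, a point $w\in B(\Lambda)$ with $f(w)\ge f^*-\epsilon$, where $\epsilon\in(0,1/2)$. An instance is *slack* if $f^*$ is attained in $B(\Lambda/3)$. An unconstrained problem with a maximizer of norm at most $R$ is thus a slack instance with $\Lambda=3R$.

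The loss, the radius $\Lambda$ and a bound on the labels are fixed, and constants $c,C>0$ may depend on them. The loss is computable in polynomial time, convex in its first argument, and Lipschitz on bounded intervals, uniformly over the labels. The $L_p$ loss is $|t-y|^p$. Upper bounds count arithmetic operations, with eigendecomposition and convex programming as polynomial-time primitives.

For $s\in[1,4]$, let $j=\lceil s\rceil-1$. The loss is *$s$-smooth with constant $L$* if, for every label $y$, the $j$th derivative of $\ell(\cdot,y)$ is $(s-j)$-Hölder on $[-\Lambda,\Lambda]$ with constant $L$. The hinge loss is 1-smooth and the Huber loss is 2-smooth. The $L_p$ loss is $\min\{p,4\}$-smooth, and the logistic and exponential losses are 4-smooth.

Let $\mu_i=|\omega_i|/2$. For $z\in\mathbb R^N$, write $|z|_p=(\sum_i\mu_i|z_i|^p)^{1/p}$. Since $\sum_i\mu_i=1$, we have $|z|_p\le|z|_4$ for $p\le4$.

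The lower bounds assume the following hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Gap-ETH.** There are $\delta_0,\gamma>0$ such that no randomized algorithm running in time $O(2^{\delta_0\nu})$ distinguishes satisfiable 3-CNF formulas, with $\nu$ variables and $O(\nu)$ clauses, from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

## 3 Lower bounds for discrepancy estimation

Our first result singles out the squared loss among all convex losses of the residual.

**Theorem 1.** *Assume Gap-ETH. Let $\ell(t,y)=\varphi(t-y)$, where $\varphi\colon\mathbb R\to\mathbb R$ is convex and is not a polynomial of degree at most two. Then, for some bound on the labels and some $c>0$, no algorithm solves the discrepancy problem in time $2^{c\epsilon^{-1/2}}\mathrm{poly}(N,d)$.*

Losses with fewer derivatives are harder.

**Theorem 2.** *Assume Gap-ETH. For some $c>0$, no algorithm solves the discrepancy problem in time $2^{c\epsilon^{-2/s}}\mathrm{poly}(N,d)$, where*

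- *$s=p$ for the $L_p$ loss with $p\in[1,4]\setminus\{2\}$;*
- *$s=1$ for the hinge loss and $s=2$ for the Huber loss;*
- *$s=4$ for the logistic and exponential losses.*

Both theorems hold with $\lambda=0$ and $\Lambda=30$, even for algorithms required to succeed only on slack instances. They also hold for algorithms that, on all instances, return only an estimate of $f^*$ within $\epsilon$.

**Where the exponents come from.** A vector of bounded norm can store $\nu$ Boolean variables as coordinates $\pm\theta$, with $\theta\approx\nu^{-1/2}$. To enforce these values, we combine source and target losses into a function with two wells, at $\pm\theta$. A singularity of order $s$ gives wells of depth $\theta^s$, so that accuracy $\epsilon$ decides a formula with about $\epsilon^{-2/s}$ variables. Every non-quadratic convex loss can imitate $(t^2-\theta^2)^2$, whose wells have depth $\theta^4$.

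**Weaker assumptions.** The PCP theorem of Dinur (2007) turns a formula of size $\nu$ into a gap instance of size $\nu\,\mathrm{polylog}\,\nu$. Our bounds therefore also follow from the ordinary randomized Exponential Time Hypothesis, with the exponent divided by $\mathrm{polylog}(1/\epsilon)$.

## 4 Discrepancy estimation algorithms

**Anchored DC program.** Draw $\xi\sim\mathcal N(0,\frac{r^2}{4}I_d)$, and let $z_i$ be $\xi\cdot x_i$ clipped to $[-\Lambda,\Lambda]$. We call $z$ an *anchor of scale $r$*. For an $s$-smooth loss with constant $L$, define
$$F_z(w)=f(w)-96L\,|Xw-z|_s^s .$$
The new penalty is convex, so maximizing $F_z$ is still a DC program. For $s=1$, gradients below are formed from arbitrary subgradients, those of the loss being taken in $[-L,L]$.

**Theorem 3.** *Suppose that either $s\le2$ and $W=B(\Lambda)$, or $s\le4$, the instance is slack and $W=B(\Lambda/3)$. Let $w^*\in W$ satisfy $f(w^*)=f^*$, and let $r=(\epsilon/(384L))^{1/s}$. With probability at least $\frac12e^{-2\Lambda^2/r^2}$, an anchor of scale $r$ satisfies, for all $w\in W$,*
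$$f^*-f(w)\le\nabla F_z(w)\cdot(w^*-w)+\frac\epsilon2 .$$

At a critical point of $F_z$ on $W$, the first term on the right is non-positive. For such an anchor, every critical point that DCA can reach is therefore nearly optimal for $f$. The same inequality bounds the running time of gradient ascent.

**Corollary 4.** *Under the assumptions of Theorem 3, the discrepancy problem can be solved in time $2^{O(\epsilon^{-2/s})}Nd$.*

With Theorems 1 and 2, this proves the slack column of the table, and the last column for $s\le2$. The proofs use only $\sum_i|\omega_i|\le2$, so they also cover the discrepancy between any two reweightings of the sample by probability vectors.

**Why four derivatives.** Restrict $f$ to the line through $w^*$ and $w$. At an interior maximum, the linear term vanishes. The cubic term cannot outweigh the quadratic one, since otherwise $2w-w^*$ would be better than $w^*$. Thus, up to a fourth-order error, the slope at $w$ points towards $w^*$. The argument stops at degree three: the quartic $g(\tau)=\tau^2(6\tau^2-14\tau+9)$ is non-negative and vanishes at $0$, yet $g(1)=1$ and $g'(1)=0$.

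**Active norm constraint.** If $w^*$ lies on the boundary, the point $2w-w^*$ may be infeasible. A semidefinite relaxation still attains the optimal exponent up to three derivatives.

**Theorem 5.** *For an $s$-smooth loss with $2<s\le3$, the discrepancy problem can be solved on all instances in time $2^{O(\epsilon^{-2/s}\log(1/\epsilon))}\mathrm{poly}(N,d)$.*

The losses in the last two rows of the table are 3-smooth, which gives their upper bound $2/3$.

## 5 Joint minimization over weights and predictors

As implemented by Awasthi et al. (2023, Appendix B.4), SBEST minimizes
$$J(w,q)=\sum_iq_i\big[\ell(w\cdot x_i,y_i)+d_i\big]+\lambda_\infty\|q\|_\infty\|w\|^2+\lambda_1\|q-p^0\|_1+\lambda_2\|q\|_2^2$$
over the hypotheses, here $w\in B(\Lambda)$, and over $q$ in the probability simplex. The vector $p^0$ is a reference weighting, and $d_i$ equals the empirical discrepancy on source points and zero on target points. We write $\lambda_2=\kappa N$, so that the last term equals $\kappa$ for uniform weights.

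**Theorem 6.**

*(a) If the loss is $L$-Lipschitz on $[-\Lambda,\Lambda]$, then $J$ can be minimized within $\epsilon$, with probability at least $2/3$, in time $2^{O(L^2\Lambda^2/(\kappa\epsilon))}$ times a polynomial in $N$, $d$, $1/\epsilon$ and the hyperparameters.*

*(b) Assume Gap-ETH. For the squared loss and some $c>0$, time $2^{c/\epsilon}\mathrm{poly}(N,d)$ does not suffice. This holds even when $\Lambda=1$, $\lambda_1=\lambda_\infty=0$, $\kappa\in[1/4,1/3]$ and the two samples are identical.*

The hardness in (b) comes from the constraints $q_i\ge0$. When a weight reaches zero, the objective acquires a singularity of order two, although the loss is smooth.

## 6 Conclusion

Under Gap-ETH, the efficient global guarantee for the squared-loss discrepancy extends neither to other convex losses of the residual nor to the joint minimization. The critical-point guarantee can nevertheless be made global by random anchors, with an optimal exponent. Our constants are large, and we make no claim of practicality. We leave open the exponent for losses with more than three derivatives on instances that are not slack. For the logistic loss, it lies between $1/2$ and $2/3$.

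## Appendix A. Related work

**Computing discrepancies.** For the squared loss, the unlabeled discrepancy is an eigenvalue (Mansour et al., 2009; Cortes and Mohri, 2014), and the labeled one is a trust-region problem (Tao and An, 1998). For the zero-one loss, Chandrasekaran et al. (2024) show that testing the discrepancy of halfspaces is NP-hard. That result does not address convex losses or the dependence on $\epsilon$ at bounded norm.

**Techniques.** Storing a Boolean assignment in a vector of bounded norm is standard in hardness proofs for proper learning (Diakonikolas et al., 2019; Goel et al., 2021). Lemma 8 is the Gaussian shift argument used for the dual Sudakov inequality (Ledoux and Talagrand, 1991). Controlling third derivatives by second and fourth ones goes back to Fefferman and Phong (1978), and Nesterov (2021) uses it in convex optimization. Theorem 3 establishes an approximate, concave form of star-convexity (Nesterov and Polyak, 2006). The rounding in Theorem 5 is a martingale variant of rank-one decomposition (Sturm and Zhang, 2003).

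## Appendix B. Lower bounds

### B.1 Reduction from double wells

A loss *admits double wells of order $s$* if, for every large integer $k$, one can construct in time $\mathrm{poly}(k)$ a function
$$G(\rho,t)=\sum_jc_j\,\ell(\alpha_j\rho+\beta_jt,\;y_j)$$
with rational parameters and the following properties. The labels are bounded, $\alpha_j^2+3\beta_j^2\le49$, and $\sum_j|c_j|\le C_0$ for a constant integer $C_0$. The $c_j$ have a common denominator $D\le\mathrm{poly}(k)$. Finally, there are $\theta\in(0,1/k]$ and $G^*$ such that, for all $|\rho|\le5$ and $|t|\le8$:

- **(W1)** $G(\rho,t)\ge G^*=G(1,\theta)=G(1,-\theta)$;
- **(W2)** $G(\rho,t)\ge G^*+ck^{-s}$ whenever $\big||t|-\theta\big|\ge\theta/2$.

Only the hinge loss will use $\rho$. In the other cases, we write $G(t)$.

**Lemma 7.** *If the loss admits double wells of order $s$, then Gap-ETH implies the lower bound $2^{\Omega(\epsilon^{-2/s})}$, in both of the forms stated after Theorem 2.*

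*Proof.* We may assume that each clause has three distinct variables. Replace each clause $a\vee b\vee c$ by the not-all-equal constraints $\mathrm{NAE}(a,b,e)$ and $\mathrm{NAE}(\neg e,c,o)$, where $e$ is a new variable and $o$ is shared by all clauses. Negating all variables preserves these constraints, so we may take $o$ false. Some value of $e$ then satisfies both constraints exactly when the clause is true. After adjusting the constants, Gap-ETH thus applies to NAE instances with $\nu$ variables and $M=O(\nu)$ constraints. Let $k=\lceil\sqrt\nu\rceil$.

Represent literals by signed basis vectors of $\mathbb R^\nu$. For each constraint with literals $e_1,e_2,e_3$, put $e_1$, $e_2$, $e_3$ and $e_1+e_2+e_3$ in a multiset $\mathcal U$. Define
$$U(\rho,v)=\frac1{4M}\sum_{u\in\mathcal U}G(\rho,u\cdot v).$$

For each $u$ and $j$, create $D|c_j|$ copies of the example $\big((\alpha_j,\beta_ju)/7,\;y_j\big)$, whose input has norm at most one. Place them in the source if $c_j>0$ and in the target otherwise. Pad both samples to size $4MDC_0$ with copies of $(0,y_1)$. For $w=7(\rho,v)$ and $\lambda=0$, this gives
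$$f(w)=f_0-U(\rho,v)/C_0,$$
where $f_0$ is a known constant. If $w\in B(30)$, then $|\rho|\le5$ and $|u\cdot v|\le8$, so (W1) and (W2) apply.

Suppose that $\sigma\in\{\pm1\}^\nu$ satisfies every constraint. Then $u\cdot\sigma=\pm1$ for all $u\in\mathcal U$, and $U(1,\theta\sigma)=G^*$. By (W1), $7(1,\theta\sigma)$ maximizes $f$. Its norm is at most $7\sqrt2<10$, so the instance is slack.

Suppose instead that every assignment violates at least $\gamma M$ constraints. Fix $(\rho,v)$, and consider a constraint violated by the signs of $v$. The three numbers $e_i\cdot v$ are all non-negative or all non-positive. Either one has absolute value at most $\theta/2$, or their sum has absolute value above $3\theta/2$. Thus (W2) applies to one of the four terms of this constraint, and
$$U(\rho,v)\ge G^*+\gamma ck^{-s}/4. \tag{1}$$

Set $\epsilon=\gamma ck^{-s}/(12C_0)$. Then $f^*=f_0-G^*/C_0$ in the first case, and $f^*$ is smaller by at least $3\epsilon$ in the second. A grid search over $t\in[0,1]$ computes $G^*=\min_tG(1,t)$ within $\epsilon/10$ in polynomial time. An estimate of $f^*$ within $\epsilon$ therefore separates the two cases.

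So does an algorithm for slack instances: stop it at its time limit, reject unless it has returned some $w\in B(30)$, and evaluate $f(w)$. Since $\epsilon^{-2/s}=O(\nu)$ and the instance has polynomial size, the lemma follows. ∎

### B.2 Proof of Theorem 1

For rational $\delta>0$, let $\psi$ be the convolution of $\varphi$ with $y\mapsto(\delta^2-y^2)_+^7$. It is convex and of class $C^6$. Suppose that $\psi^{(4)}$ vanished identically for every $\delta$. Normalizing and letting $\delta\to0$ would show that $\varphi$ is a polynomial of degree at most three. Being convex on $\mathbb R$, it would have degree at most two.

We can therefore fix $\delta$ and an interval on which $\psi^{(4)}\ne0$. Since $\psi''$ cannot vanish throughout this interval, there is a rational $b$ with $\psi''(b)>0$ and $\psi^{(4)}(b)\ne0$. For a small rational $\eta>0$, define the even functions
$$A(t)=\psi(b+\eta t)+\psi(b-\eta t),\qquad H(t)=\operatorname{sgn}\big(\psi^{(4)}(b)\big)\,\big(A(2t)-4A(t)\big).$$
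By Taylor's theorem, uniformly on $(0,8]$,
$$A'(t)=2\eta^2\psi''(b)\,t\,\big(1+O(\eta^2)\big),\qquad H'(t)=4\eta^4|\psi^{(4)}(b)|\,t^3\big(1+O(\eta^2)\big).$$
Fix $\eta$ so that, on $(0,8]$, $A'(t)\ge ct$ and $H'(t)/A'(t)\in[0.99\,at^2,\,1.01\,at^2]$ for a constant $a>0$. Fix a rational $a'\in(0,a/4]$, and set
$$V=H-a'k^{-2}A,\qquad t_0=\sqrt{a'/a}\,/k\le1/(2k).$$

Then $V'=A'\cdot(H'/A'-at_0^2)$. Hence $V'(t)\le-ct\,t_0^2$ on $(0,0.9t_0]$ and $V'(t)\ge ct^3$ on $[1.1t_0,8]$. Consequently, on $[0,8]\setminus(0.8t_0,1.2t_0)$, the function $V$ exceeds its minimum over $[0,8]$ by at least $ck^{-4}$.

Replace the integral defining $\psi$ by a Riemann sum with $k^5$ nodes, with weights rounded to multiples of $k^{-10}$. This turns $V$ into an even function $G$ of the required form, with $|G-V|=O(k^{-5})$ on $[-8,8]$. Let $\theta$ minimize $G$ on $[0,8]$, so that (W1) holds.

For large $k$, we have $\theta\in(0.8t_0,1.2t_0)$. If $\big||t|-\theta\big|\ge\theta/2$, then $|t|$ lies outside that interval, which gives (W2) with $s=4$. Lemma 7 completes the proof. ∎

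### B.3 Proof of Theorem 2

By Lemma 7, it suffices to construct double wells.

**$L_p$ loss.** For $b>0$, let
$$G(t)=\begin{cases}|t-b|^p+|t+b|^p-|t|^p&\text{if }p<2,\\ 3|t|^p-|t-b|^p-|t+b|^p&\text{if }p>2.\end{cases}$$
First take $b=1$. We claim that $G$ is strictly decreasing on some interval $[0,t_p]$ with $t_p>0$, and strictly increasing afterwards. For $p=1$, this follows from $G(t)=1+\big||t|-1\big|$. For $p>1$, define
$$R(y)=(1+y)^{p-1}+\operatorname{sgn}(1-y)\,|1-y|^{p-1}.$$
For $y>0$ and $y\ne1$, its derivative $(p-1)\big[(1+y)^{p-2}-|1-y|^{p-2}\big]$ has the sign of $p-2$.

- If $p<2$, then $R$ decreases from $2$ to $0$, and $G'(t)=pt^{p-1}\big(R(1/t)-1\big)$.
- If $p>2$, then $R$ increases from $2$ to $\infty$, and $G'(t)=pt^{p-1}\big(3-R(1/t)\big)$.

This proves the claim. Now take $b=1/(k\lceil t_p\rceil)$ and $\theta=bt_p$. Homogeneity gives (W1) and (W2) with $s=p$.

**Hinge loss.** Here $\ell(t,1)=(1-t)_+$. Let $\theta=1/k$, and define
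$$H(\rho,t)=(1-\rho-t)_++(1-\rho+t)_+,\qquad A(\rho)=2(1-\rho)_++(1+\rho)_+,$$
$$G(\rho,t)=H(\rho,t-\theta\rho)+H(\rho,t+\theta\rho)-H(\rho,t)+8A(\rho).$$
We have $\big|H(\rho,t)-|t|\big|\le2|1-\rho|$. The first three terms together thus differ from their value at $\rho=1$ by at most $(6+2\theta)|1-\rho|$. Since $A(\rho)\ge2+|1-\rho|$ and $A(1)=2$,
$$G(\rho,t)\ge G(1,t)=16+\theta+\big||t|-\theta\big|.$$
Both properties follow, with $s=1$.

**Huber loss.** Here $\varphi(t)=t^2/2$ for $|t|\le1$, and $\varphi(t)=|t|-1/2$ otherwise. Let $\theta=1/k$ and
$$G(t)=2\varphi(t-1-\theta/2)+2\varphi(t+1+\theta/2)-\varphi(t).$$
This function is even and $C^1$. Its second derivative is $-1$ on $(0,\theta/2)$, is $1$ on $(\theta/2,1)$, and is non-negative afterwards. Its minimum is thus at $\pm\theta$, and the gap in (W2) is $\theta^2/8$.

**Logistic loss.** Since $\ell(2t,1)+\ell(-2t,1)=2\log(2\cosh t)$, we can take, up to an additive constant,
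$$G(t)=\frac4{1+b^2}\log\cosh t-\log\cosh2t,\qquad b=\frac1{2k}=\tanh\theta .$$
With $\tau=\tanh t$, the derivative is
$$G'(t)=\frac{4\tau(\tau^2-b^2)}{(1+\tau^2)(1+b^2)}.$$
For $t>0$, it has the sign of $t-\theta$. On $[0,2\theta]$, it is within constant factors of $t(t^2-\theta^2)$. Both properties follow, with $s=4$.

**Exponential loss.** Since $\ell(t,1)+\ell(-t,1)=2\cosh t$, we can take $G(t)=\cosh2t-4b\cosh t$, with $b=1+1/(2k^2)=\cosh\theta$. Up to an additive constant, $G(t)=2(\cosh t-\cosh\theta)^2$, which gives both properties with $s=4$. ∎

## Appendix C. Algorithms

### C.1 Proofs of Theorem 3 and Corollary 4

**Lemma 8.** *For any fixed $w\in B(\Lambda)$, an anchor of scale $r$ satisfies $|Xw-z|_4\le r$ with probability at least $\frac12e^{-2\Lambda^2/r^2}$.*

*Proof.* Let $K=\{v:|Xv|_4\le r\}$. Since $\mathbb E|X\xi|_4^4\le3r^4/16$, we have $\Pr[\xi\in K]\ge1/2$. By a change of variables and the symmetry of $K$,
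$$\Pr[\xi\in w+K]=e^{-2\|w\|^2/r^2}\,\mathbb E\big[1_{\xi\in K}\cosh(4\,\xi\cdot w/r^2)\big]\ge\tfrac12e^{-2\Lambda^2/r^2}.$$
Clipping can only bring $\xi\cdot x_i$ closer to $w\cdot x_i$. ∎

**Lemma 9.** *Under the assumptions of Theorem 3, for all $w\in W$,*
$$f^*-f(w)\le\nabla f(w)\cdot(w^*-w)+12L\,|X(w-w^*)|_s^s .$$

*Proof.* Suppose that $s\le2$. The first-order expansion of the $i$th loss at $w$ has error at most $2L|x_i\cdot(w^*-w)|^s$ at $w^*$. The term $-\lambda\|w\|^2$ is concave. Summing gives the inequality, with $4L$ in place of $12L$.

Suppose that $s>2$. For $\tau\in[0,2]$, let
$$g(\tau)=f^*-f\big(w^*+\tau(w-w^*)\big).$$
Since $w$ and $w^*$ lie in $B(\Lambda/3)$, the argument of $f$ stays in $B(\Lambda)$, and so $g\ge0$. Since $w^*$ is an interior maximizer, $g(0)=g'(0)=0$.

For $j=\lceil s\rceil-1\in\{2,3\}$, the derivative $g^{(j)}$ is $(s-j)$-Hölder with constant $M=2L|X(w-w^*)|_s^s$. Indeed, the term in $\lambda$ contributes only a constant to it. The Taylor polynomial of degree $j$ at zero has the form $\pi(\tau)=a\tau^2+b\tau^3$, and
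$$|g(\tau)-\pi(\tau)|\le M\tau^s,\qquad|g'(1)-\pi'(1)|\le M.$$
Observe that $\pi'(1)-\pi(1)=a+2b=\pi(2)/4$. Therefore,
$$g'(1)-g(1)\ge\frac{\pi(2)}4-2M\ge\frac{g(2)-16M}4-2M\ge-6M .$$
Since $g(1)=f^*-f(w)$ and $g'(1)=\nabla f(w)\cdot(w^*-w)$, this is the claim. ∎

*Proof of Theorem 3.* Let $P(w)=|Xw-z|_s^s$. Since $s\le4$ and $P$ is convex,
$$|X(w-w^*)|_s^s\le8\big(P(w)+P(w^*)\big),\qquad\nabla P(w)\cdot(w^*-w)\le P(w^*)-P(w).$$
Substituting $\nabla f=\nabla F_z+96L\nabla P$ in Lemma 9 gives
$$f^*-f(w)\le\nabla F_z(w)\cdot(w^*-w)+96L\big(P(w^*)-P(w)\big)+96L\big(P(w)+P(w^*)\big).$$
The terms in $P(w)$ cancel. On the event of Lemma 8 for $w^*$, what remains is $192L\,P(w^*)\le192Lr^s=\epsilon/2$. ∎

*Proof of Corollary 4.* On $W$, we have $\|\nabla F_z\|\le C$. Run $T$ steps of projected gradient ascent with step size $2\Lambda/(C\sqrt T)$. The regret bound for linear functions (Zinkevich, 2003), which holds for any sequence of vectors of norm at most $C$, gives
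$$\frac1T\sum_{t=1}^T\nabla F_z(w_t)\cdot(w^*-w_t)\le\frac{2\Lambda C}{\sqrt T}.$$
For $T=O(\epsilon^{-2})$, the right-hand side is at most $\epsilon/2$. On the event of Theorem 3, some iterate is then $\epsilon$-optimal. Repeat with $\lceil4e^{2\Lambda^2/r^2}\rceil$ independent anchors, and return the iterate with the largest value of $f$. ∎

### C.2 Proof of Theorem 5

It suffices to reach error $O(\epsilon)$. Let $r=\epsilon^{1/s}$, and let $w^*$ be a maximizer.

**Fixing the leading directions.** Let $E$ be spanned by the eigenvectors of $\sum_i\mu_ix_ix_i^\top$ with eigenvalue above $r^2$. This matrix has trace at most one, so $\dim E\le r^{-2}$. Write $w^*=a^*+b^*$ with $a^*\in E$ and $b^*\in E^\perp$.

Draw $a$ uniformly from $E\cap B(\Lambda)$. With probability $\epsilon^{\dim E}$, we have $\|a-(1-\epsilon)a^*\|\le\epsilon\Lambda$. In that case, $w^\circ=a+(1-\epsilon)b^*$ belongs to the slice $S=(a+E^\perp)\cap B(\Lambda)$, and $f(w^\circ)\ge f^*-C\epsilon$.

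Next, draw an anchor of scale $r$. By Lemma 8, the preceding event and $|Xw^\circ-z|_4\le r$ hold together with probability $2^{-O(r^{-2}\log(1/\epsilon))}$. Assume that they do. By the choice of $E$, every $w\in S$ satisfies $|Xw-z|_2\le(2\Lambda+1)r$.

Let $Q$ be the quadratic obtained from $f$ by replacing the $i$th loss by its second-order Taylor polynomial at $z_i$. By Hölder's inequality, for $w\in S$,
$$|f(w)-Q(w)|\le2L|Xw-z|_s^s\le2L|Xw-z|_2^{4-s}\,|Xw-z|_4^{2s-4}\le Cr^{4-s}|Xw-z|_4^{2s-4}. \tag{2}$$

**Relaxation.** The expectation of $Q$ at a random point depends only on its mean $\bar w$ and covariance $\Gamma$. Maximize this expectation over $\bar w\in a+E^\perp$ and $\Gamma\succeq0$ with range in $E^\perp$, subject to
$$\|\bar w\|^2+\operatorname{tr}\Gamma\le\Lambda^2,\qquad\sum_i\mu_iv_i^2\le r^4,\quad\text{where }v_i=(x_i\cdot\bar w-z_i)^2+x_i^\top\Gamma x_i .$$
This is a convex program in the variables $\bar w$ and $\Gamma+\bar w\bar w^\top$. The pair $(w^\circ,0)$ is feasible, so by (2) the value is at least $f^*-C\epsilon$. From now on, the $v_i$ refer to the solution.

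**Rounding.** While $\Gamma$ has rank at least two, choose a unit vector $e$ in its range that is orthogonal to $\Gamma^{1/2}\bar w$. Put $\zeta=\Gamma^{1/2}e$, so that $\zeta\perp\bar w$. With a uniformly random sign, update
$$\bar w\leftarrow\bar w\pm\zeta,\qquad\Gamma\leftarrow\Gamma-\zeta\zeta^\top .$$
The matrix $\Gamma$ stays positive semidefinite, and its rank drops by one. The quantity $\|\bar w\|^2+\operatorname{tr}\Gamma$ is unchanged. Both $\bar w$ and $\Gamma+\bar w\bar w^\top$ are unchanged in expectation.

At the end, $\Gamma=\zeta\zeta^\top$ for some $\zeta$. If $\zeta=0$, return $w=\bar w$. Otherwise, the equation $\|\bar w+\tau\zeta\|^2=\|\bar w\|^2+\|\zeta\|^2$ has two real roots with product $-1$. Choose $\tau$ at random between them with mean zero, which gives $\mathbb E\tau^2=1$, and return $w=\bar w+\tau\zeta$. In both cases $w\in S$, and $\mathbb EQ(w)$ equals the value of the relaxation.

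**Error.** The total change of $x_i\cdot\bar w$ is a sum of random signs with predictable coefficients, whose squares sum to at most $v_i$. It is therefore sub-Gaussian, with fourth moment at most $Cv_i^2$. The final $\zeta$ also satisfies $(x_i\cdot\zeta)^2\le v_i$. Hence, for the final $\bar w$,
$$\mathbb E|Xw-z|_4^2\le2\,\mathbb E|X\bar w-z|_4^2+2\,\mathbb E|X\zeta|_4^2\le C\Big(\sum_i\mu_iv_i^2\Big)^{1/2}\le Cr^2 .$$
Since $2s-4\le2$, Jensen's inequality and (2) give $\mathbb E|f(w)-Q(w)|\le Cr^s=C\epsilon$.

The non-negative variable $f^*-f(w)$ thus has mean $O(\epsilon)$, and is $O(\epsilon)$ with probability at least $1/2$. Repeating the whole procedure $2^{O(r^{-2}\log(1/\epsilon))}$ times and keeping the best point proves the theorem. ∎

## Appendix D. Joint minimization

### D.1 Proof of Theorem 6(a)

In this proof, $\mu_i=1/N$, for which Lemma 8 is unchanged. Write $\ell_i(w)=\ell(w\cdot x_i,y_i)$, and let $(w^*,q^*)$ minimize $J$. By trying the points of a grid, we may assume known a radius $R\in[\|w^*\|,\Lambda]$ with $\lambda_\infty(R^2-\|w^*\|^2)\le\epsilon/3$.

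Let $J_R$ be $J$ with $\|w\|^2$ replaced by $R^2$, and let $\Psi(w)=\min_qJ_R(w,q)$. On $B(R)$, we have $J\le J_R$. Moreover, $\Psi(w^*)\le\min J+\epsilon/3$.

Fix $w,w'\in B(R)$. Let $q$ attain $\Psi(w)$, and put $\Delta_i=\ell_i(w')-\ell_i(w)$. By strong convexity in $q$, every $q'$ in the simplex satisfies
$$J_R(w',q')\ge\Psi(w)+\lambda_2\|q'-q\|_2^2+q'\cdot\Delta\ge\Psi(w)+q\cdot\Delta-\frac{\|\Delta\|_2^2}{4\lambda_2}.$$
The last term has absolute value at most $K|X(w'-w)|_2^2$, where $K=L^2/(4\kappa)$. Since $q\ge0$ and the loss is convex, $q\cdot\Delta$ is at least a linear function of $w'-w$. It follows that, for any $z$, the function
$$w\mapsto\Psi(w)+K|Xw-z|_2^2$$
has a supporting affine function at every point of $B(R)$, and is therefore convex.

Minimize it within $\epsilon/3$, for an anchor of scale $r=\sqrt{\epsilon/(3K)}$. On the event of Lemma 8 for $w^*$, the result satisfies
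$$\Psi(w)\le\Psi(w^*)+Kr^2+\epsilon/3\le\min J+\epsilon .$$
Repeating with $\lceil4e^{6K\Lambda^2/\epsilon}\rceil$ anchors proves the claim. ∎

### D.2 Proof of Theorem 6(b)

Take $k$ and $\mathcal U$ as in the proof of Lemma 7, and let $b=1/(600k)$. For each $u\in\mathcal U$, create five examples with input $u/200$ and labels $1-b$, $b-1$, $0$, $0$, $0$. Use this sample as both source and target, so that all $d_i$ vanish.

Let $\psi(t)=-(1-t^2)_+^2$, and define
$$G(t)=\psi(t-1+b)+\psi(t+1-b)+3\psi(t),\qquad U(w)=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}G\Big(\frac{u\cdot w}{200}\Big).$$
For $q$ in the simplex, minimizing each summand over $q_i\ge0$ gives
$$J(w,q)=1+\sum_i\big[\kappa Nq_i^2-q_i(1-\ell_i(w))\big]\ge1+\frac{U(w)}{20\kappa}. \tag{3}$$
Equality holds for $q_i=(1-\ell_i(w))_+/(2\kappa N)$, provided that these weights sum to one.

For $\|w\|\le1$, the arguments of $G$ lie in $[-0.01,0.01]$. The function $\psi$ is $C^1$, with $\psi''(t)=4-12t^2$ for $|t|<1$ and $\psi''(t)=0$ for $|t|>1$. Hence $G$ is even and $C^1$, with
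$$G''\in[-4.01,-3]\ \text{ on }(0,b),\qquad G''\in[3.99,4.5]\ \text{ on }(b,0.01).$$
Its minimum $G^*$ on $[0,0.01]$ is therefore attained at a unique $\theta\in[1.6b,2.1b]$. Properties (W1) and (W2) hold on $[-0.01,0.01]$, with $s=2$.

If $\sigma$ satisfies every constraint, then $w=200\,\theta\sigma$ has norm at most one and $U(w)=G^*$. The average of $(1-\ell_i(w))_+$ over the sample is
$$A=\tfrac15\big[1-(1-b-\theta)^2+3(1-\theta^2)\big],$$
which does not depend on $\sigma$. Set $\kappa=A/2\in(1/4,1/3)$. The weights above then sum to one, and $\min J=1+G^*/(20\kappa)$.

If every assignment violates at least a fraction $\gamma$ of the constraints, the proof of (1) gives $U\ge G^*+\gamma ck^{-2}/4$ on $B(1)$. By (3), $\min J$ is then larger by $\Omega(k^{-2})$.

Finally, round $\kappa$ up to a rational within $k^{-3}$. This cannot decrease $\min J$. In the satisfiable case it adds $O(k^{-3})$, since the weights above satisfy $N\|q\|_2^2=O(1)$. Accuracy $\epsilon=\Theta(k^{-2})=\Theta(1/\nu)$ therefore separates the two cases, and Gap-ETH gives the bound. ∎
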